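# Evolutionary Dynamics in Finite-state Mean Field Games: Sharp Approximation Horizons at Stable Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pedroso, Agazzi, Heemels and Salazar showed that a large population of players with individual states, who revise their policies myopically, follows a mean field differential equation over bounded time intervals. We determine how far this horizon extends when the equation converges to a stable mixed stationary Nash equilibrium (MSNE). Here stable means exponentially stable up to displacements among equilibria with the same state-action distribution. We consider one class of $N$ players, continuously differentiable rewards, and unichain policies. For the state-action distribution, the worst-case horizon is of order $N^{1/2}$ under pairwise comparison protocols, of order $N^{3/2}$ under proportional imitation if the MSNE uses every optimal policy, and exponential in $N$ under excess payoff protocols. Both polynomial bounds are attained on an open set of games with two states and two actions. In these games, under Smith's protocol, the mean field converges to equilibrium from an open set of initial conditions. Yet the finite population leaves within time $O(N^{1/2})$, and in the long run it spends an exponentially small fraction of time near any MSNE.

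**Index Terms.** Evolutionary game theory, Mean field games, Finite populations, Revision protocols, Exit times

## I. Introduction

An evolutionary theory of dynamic games with many players was initiated in [1]. Each player controls a Markov chain with a deterministic policy and occasionally replaces that policy according to a *revision protocol*. Two results support the MSNE as a prediction for this model. First, the finite population follows an ordinary differential equation (ODE) on bounded time intervals [1, Theorem 3]. Second, every MSNE is a rest point of that ODE under three broad classes of protocols [1, Theorem 4].

An equilibrium is a prediction about the long run, so one would like to remove the restriction to bounded intervals. Near an asymptotically stable rest point, the approximation is known to last for a time exponential in $N$. However, there are usually many more policies than state-action pairs, so MSNE need not be isolated.

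**Example 1.** With two states and two actions there are four deterministic policies. Suppose both actions are used in both states at equilibrium. The equilibrium conditions constrain how often each action is used in each state. They do not constrain the *correlation* between a player's choices in the two states. Hence there is a segment of MSNE with the same state-action distribution.

In a finite population, the players' states keep fluctuating at such an equilibrium. This creates payoff gaps of order $N^{-1/2}$, which cause revisions, which can move the population along the segment. Stability can be lost along the way.

> How long a stable MSNE lasts depends on the revision protocol. Protocols under which every MSNE is a rest point have worst-case horizons as different as $N^{1/2}$, $N^{3/2}$, and $e^{\Theta(N)}$.

### A. State-of-the-art

The finite-horizon approximation goes back to Kurtz [4]. For the present model it is established in [1] and examined in detail, also numerically, by Grassi [5]. The companion paper [2] is announced in [1] as a stability analysis of the ODE; we use none of its results. For static games, Benaïm and Weibull [6] obtain exponential deviation bounds and exponentially long stays near attractors. Their method applies here when the stable MSNE is isolated.

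Noise-induced motion along a manifold of rest points is studied by Katzenberger [7] and Parsons and Rogers [8]. For population models with smooth rates, the resulting time scale is $N$. Here the revision rates vanish and have a kink on the equilibrium set, which leads to different exponents. That a kink turns fluctuations into a bias of order $N^{-1/2}$ is known from other mean field models, e.g., [11].

The idea that drift can carry a population to the unstable part of an equilibrium component is developed by Binmore and Samuelson [9]. There the drift is added to the model and represents mistakes or mutations. We add no perturbation to the dynamics of [1]. Individual states are essential: in a static game, a finite population under strict proportional imitation can freeze at a mixed equilibrium [10].

### B. Statement of Contributions

To the best of our knowledge, these are the first matching bounds on the approximation horizon for the model of [1].

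- In Section IV, we extend [1, Theorem 3] to growing horizons, for trajectories that converge to a stable MSNE.
- In Section V, we show that none of these horizons can be improved in the worst case. For pairwise comparison, the failure also holds in the stationary regime.
- In Section VI, we construct the games behind these bounds. The two main counterexamples persist under small perturbations of the rewards, the transition kernel, and the action rate.

### C. Notation

The Euclidean and $\ell^1$ norms are $|\cdot|$ and $|\cdot|_1$, and $[p]_+=\max(p,0)$. Standard basis vectors are denoted by $e_i$. The symbols $C,k$ denote positive constants that may change from line to line and do not depend on $N$, time, or the initial state. "With high probability" means with probability tending to one as $N\to\infty$.

We use Hoffman's bound [14]: the distance from $\mu$ to a nonempty polyhedron $\{\nu:A\nu\le b\}$ is at most $C|[A\mu-b]_+|$, where $C$ depends only on $A$.

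## II. Model

In this section, we recall the model of [1] for one class of players.

### A. Game and Assumptions

- *States and actions:* A player in state $s\in\mathcal S$ takes an action $a\in\mathcal A(s)$ at rate $R>0$ and then moves according to $\phi(\cdot|s,a)$. All these sets are finite.
- *Policies:* The set of deterministic policies $u:s\mapsto u(s)\in\mathcal A(s)$ is $\mathcal U$.
- *Distributions:* The simplex of distributions on $\mathcal S\times\mathcal U$ is $X$. A point $\mu\in X$ has policy marginal $x_u=\sum_s\mu[s,u]$ and state-action distribution $\pi(\mu)[s,a]=\sum_{u:u(s)=a}\mu[s,u]$. We call $\pi(\mu)$ the *outcome*.
- *Rewards:* The single-stage reward is $r(s,a,\pi)$.

The following assumption, taken from [1], holds throughout.

**Assumption 1.** The rewards are continuously differentiable in $\pi$. Every $u\in\mathcal U$ is unichain, i.e., it has exactly one recurrent class.

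Let $\eta_u$ be the stationary distribution of $u$, and let $o_u[s,a]=\eta_u(s)\mathbf 1\{u(s)=a\}$ be its occupation measure. The payoff of $u$ is
$$F_u(\mu)=\langle o_u,r(\cdot,\cdot,\pi(\mu))\rangle .$$

### B. Revision Protocols

A player switches from $u$ to $v$ at a rate $\rho_{uv}(F,x)\ge0$ that is Lipschitz on bounded sets. We consider the following classes; see [1], [3].

- *Pairwise comparison:* $\rho_{uv}$ depends only on $F$ and is positive exactly when $F_v>F_u$. Smith's protocol is $\rho_{uv}=[F_v-F_u]_+$.
- *Imitative via comparison:* $\rho_{uv}$ is $x_v$ times a rate that is positive exactly when $F_v>F_u$ and obeys the monotonicity condition of [1]. *Proportional imitation* is $\rho_{uv}=x_v[F_v-F_u]_+$.
- *Excess payoff:* $\rho_{uv}=\tau_v(\hat F)$, where $\hat F=F-\langle x,F\rangle\mathbf 1$, and $\langle\tau(\hat F),\hat F\rangle>0$ whenever $\hat F$ has a positive entry. The Brown–von Neumann–Nash (BNN) protocol is $\tau_v=[\hat F_v]_+$.

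### C. Finite-population and Mean Field Models

The empirical distribution $\hat\mu(t)$ of $N$ players is a Markov chain. It jumps by $\ell_j/N$ at rate $N\beta_j(\hat\mu)$, where the transitions $j$ are of two kinds:

- *State changes:* $\ell=e_{s',u}-e_{s,u}$ and $\beta=R\,\mu[s,u]\,\phi(s'|s,u(s))$, for $s'\ne s$.
- *Revisions:* $\ell=e_{s,v}-e_{s,u}$ and $\beta=\mu[s,u]\,\rho_{uv}(F(\mu),x)$, for $v\ne u$.

Its generator is $\mathcal Lf(\mu)=N\sum_j\beta_j(\mu)[f(\mu+\ell_j/N)-f(\mu)]$. The mean field model is $\dot\mu=V(\mu):=\sum_j\beta_j(\mu)\ell_j$. The field $V$ is Lipschitz and generates a semiflow $\Phi_t$ on $X$. The process
$$M(t)=\hat\mu(t)-\hat\mu(0)-\int_0^tV(\hat\mu)\,dt'$$
is a martingale, and $\mathbb E\sup_{t\le\sigma}|M(t)|^2\le C\,\mathbb E\sigma/N$ for every stopping time $\sigma$. The next estimate is standard; cf. [6].

**Lemma 1.** *Fix $T>0$ and let $\xi=\sup_{t\le T}|\hat\mu(t)-\Phi_t(\hat\mu(0))|$. Then $\mathbb P(\xi\ge\alpha)\le Ce^{-kN\alpha^2}$ for all $\alpha>0$, with $C,k$ depending on $T$. In particular, $\mathbb E\xi^2\le C/N$.*

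*Proof.* Let $b=\max_X\sum_j\beta_j$. Each coordinate $M_i$ has jumps of size at most $1/N$. Hence $\exp(\theta NM_i(t)-bN\theta^2t)$ is a supermartingale for $|\theta|\le1$. Taking $\theta=\pm\alpha/(2bT)$ gives the tail bound for $\sup_{t\le T}|M_i|$ and small $\alpha$. Grönwall's inequality gives $\xi\le C\sup_{t\le T}|M|$. Since $\xi$ is bounded, decreasing $k$ covers all $\alpha$. ∎

## III. Equilibria

**Definition 1** (MSNE [1]). A point $\mu\in X$ is an MSNE if $\mu[s,u]=x_u\eta_u(s)$ for all $s,u$, and every $u$ with $x_u>0$ maximizes $F_u(\mu)$.

Fix an MSNE $\mu^\star$ with outcome $\pi^\star$. Let $\mathcal E$ be the set of MSNE with that outcome, and let $d(\mu)=\operatorname{dist}(\mu,\mathcal E)$. Then
$$\mathcal E=(\mu^\star+\mathcal Z)\cap X,\qquad \mathcal Z:=\Big\{(\kappa_u\eta_u(s))_{s,u}:\ \sum_u\kappa_uo_u=0\Big\}.\tag{1}$$
Indeed, two MSNE with the same outcome differ by an element of $\mathcal Z$. Conversely,
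$$\sum_u\kappa_uo_u=0\ \Longrightarrow\ \sum_u\kappa_u=0\ \text{ and }\ \sum_u\kappa_uF_u(\mu)=0\ \text{ for all }\mu.\tag{2}$$
So adding an element of $\mathcal Z$ preserves $\pi$, $F$, and the equality $\langle x,F\rangle=\max_uF_u$.

For the three classes of protocols above, $V=0$ on $\mathcal E$ by [1, Theorem 4]. Hence $|V|\le Cd$. If $\mathcal E$ is not a singleton, none of its points can be asymptotically stable. The appropriate version of exponential stability is the following.

**Definition 2** (Stable MSNE). The MSNE $\mu^\star$ is *stable* if there are $C_0,\lambda>0$ such that, for all $\mu\in X$ near $\mu^\star$,
$$d(\Phi_t\mu)\le C_0e^{-\lambda t}d(\mu)\qquad\forall t\ge0.\tag{3}$$

These trajectories have length $O(d(\mu))$. Thus a stable MSNE is Lyapunov stable, and every nearby trajectory converges exponentially to an MSNE with the same outcome.

**Lemma 2.** *Suppose that (3) holds on a set $\mathcal B$. Let $\sigma$ be the minimum of $T$ and the exit time from $\mathcal B$, and let $d_0=d(\hat\mu(0))$ be deterministic. Then, with constants independent of $T$ and $\mathcal B$,*
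$$\mathbb E\int_0^\sigma d(\hat\mu)\,dt\le C\Big(d_0+\frac{1+\mathbb E\sigma}{\sqrt N}\Big),\tag{4}$$
$$\mathbb P\Big(\sup_{t\le\sigma}d(\hat\mu(t))\ge Cd_0+\alpha\Big)\le C(1+T)e^{-kN\alpha^2}\qquad\forall\alpha>0.\tag{5}$$

*Proof.* Choose $T_0>0$ with $C_0e^{-\lambda T_0}\le1/2$. Let $d_i=d(\hat\mu(iT_0))$, and let $\xi_i$ be the error of Lemma 1 on $[iT_0,(i+1)T_0]$. If $iT_0<\sigma$, then $d_{i+1}\le d_i/2+\xi_i$, and $d(\hat\mu)\le C_0d_i+\xi_i$ on that interval. Over these indices,
$$\sum d_i\le2d_0+2\sum\xi_i,\qquad \max d_i\le d_0+2\max\xi_i .$$
There are at most $1+\sigma/T_0$ such indices. Each $\xi_i$ has conditional mean at most $C/\sqrt N$ given the past, which gives (4). A union bound gives (5). ∎

## IV. Approximation Guarantees

Lemma 2 controls the distance to $\mathcal E$. The horizon is then determined by the motion along $\mathcal E$.

**Theorem 1.** *Suppose that $\hat\mu(0)\to\mu_0$ in probability and that $\mu(t)=\Phi_t\mu_0$ converges to a stable MSNE $\mu^\star$. The following limits hold in probability.*

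*(i) Under any pairwise comparison, imitative via comparison, or excess payoff protocol, if $T_N=o(N^{1/2})$, then*
$$\sup_{t\le T_N}|\hat\mu(t)-\mu(t)|\to0.$$

*(ii) Under proportional imitation, if every policy that is optimal at $\mu^\star$ has positive mass there, the same holds for $T_N=o(N^{3/2})$.*

*(iii) Under any excess payoff protocol, if $T_N=e^{o(N)}$, then*
$$\sup_{t\le T_N}|\pi(\hat\mu(t))-\pi(\mu(t))|\to0.$$

*Proof.* See Appendix A. ∎

## V. Limits of the Approximation

In this section, we show that every horizon in Theorem 1 is sharp. The main tool says that a function subject to noise cannot stay much closer to zero than $N^{-1/2}$ on average.

**Lemma 3.** *Let $\mathcal C\subseteq X$ be compact and let $f:X\to\mathbb R^n$ be continuously differentiable. Suppose that at each zero $\mu\in\mathcal C$ of $f$, some transition $j$ has $\beta_j(\mu)>0$ and $Df(\mu)\ell_j\neq0$. Then, for large $N$, every bounded stopping time $\sigma$ not exceeding the exit time from $\mathcal C$ satisfies*
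$$\mathbb E\sigma\le C\sqrt N\Big(1+\mathbb E\int_0^\sigma|f(\hat\mu)|\,dt\Big).$$

*Proof.* See Appendix B. ∎

We apply this with $f$ a vector of payoff gaps. In the games of Section VI, the expected integral of the gaps before the population leaves the stable part of $\mathcal E$ is $O(1)$ under pairwise comparison and $O(N)$ under proportional imitation. This produces the exponents $1/2$ and $3/2$.

Games with given state and action sets are topologized by $(\phi,R,r)$, with the $C^1$ norm on $r$.

**Theorem 2.** *Consider a pairwise comparison protocol $\rho_{uv}=h(F_v-F_u)$, where $h$ has a positive right derivative at zero. There is a nonempty open set of games with two states and two actions, each of which has the following properties.*

*(i) All MSNE have the same outcome $\pi^\star$, and some fully supported MSNE is stable.*

*(ii) There are $\delta,C,k>0$ such that, for all large $N$, every initial state, and every $t\ge0$,*
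$$\mathbb P\big(|\pi(\hat\mu(t))-\pi^\star|<\delta\big)\le2e^{-t/(C\sqrt N)}+Ce^{-kN}.\tag{6}$$

*Proof.* See Appendix E. ∎

> In these games the ODE converges to the equilibrium outcome from an open set of initial conditions. Nevertheless, every stationary distribution of the finite population gives mass at most $Ce^{-kN}$ to a fixed neighborhood of the set of all MSNE.

**Theorem 3.** *Consider proportional imitation. There is a nonempty open set of games with two states and two actions, each with a unique equilibrium outcome $\pi^\star$ and a fully supported stable MSNE $\mu^\star$, for which the following holds. There are $\delta,C>0$ such that, for deterministic initial states $\hat\mu(0)\to\mu^\star$,*
$$\liminf_{N\to\infty}\ \mathbb P\Big(\sup_{t\le CN^{3/2}}|\pi(\hat\mu(t))-\pi^\star|\ge\delta\Big)>0 .$$
*The open set can be taken to be the same as in Theorem 2 for Smith's protocol.*

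*Proof.* See Appendix F. ∎

Finally, Theorem 1(iii) extends neither to the full distribution $\hat\mu$ nor to arbitrary exponential horizons.

**Proposition 1.** *Under the BNN protocol, there are a game, a stable MSNE $\mu^\star$, and $\delta>0$ such that the population leaves the $\delta$-ball around $\mu^\star$ in expected time $O(\sqrt N)$. With high probability, its outcome leaves the $\delta$-ball around $\pi^\star$ by time $5^N$.*

*Proof.* See Appendix G. ∎

**Table I.** Worst-case horizons at a stable MSNE. The second row assumes that all optimal policies are in use.

| Protocol | State-policy distribution | Outcome |
|---|---|---|
| Pairwise comparison | $N^{1/2}$ | $N^{1/2}$ |
| Proportional imitation | $N^{3/2}$ | $N^{3/2}$ |
| Excess payoff | $N^{1/2}$ | $e^{\Theta(N)}$ |

## VI. A Two-state Game

### A. Model

The *nominal game* has a parameter $K\ge50$, which is fixed in Appendix E.

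- *States and actions:* $\mathcal S=\{1,2\}$ and $\mathcal A(s)=\{-1,1\}$. Policies are vectors $u=(u_1,u_2)\in\{-1,1\}^2$.
- *State transitions:* $R=1$ and $\phi\equiv1/2$.
- *Rewards:* $r(s,a,\pi)=2a\,\Gamma_s(y(\pi))$, where $y_s(\pi)=2(\pi[s,1]-\pi[s,-1])$ and
$$\Gamma(y)=Gy-K|y|^2y,\qquad G=\begin{bmatrix}1&-10\\2&1\end{bmatrix}.$$

Thus $F_u=\langle u,g\rangle$ with $g=\Gamma(y)$. Since $G$ has no real eigenvalue, $\Gamma$ vanishes only at zero.

Let $J=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$, $P=\operatorname{diag}(1,5)$, and $|m|_P^2=m^\top Pm$. Direct computation gives
$$\|G\|<11,\qquad m^\top PGm=|m|_P^2,\qquad |m^\top PJGm|\le11|m|_P^2.\tag{7}$$

### B. Mean Field Dynamics

We use the affine coordinates
$$m=\sum_ux_uu,\qquad c=\sum_ux_uu_1u_2,\qquad z_u=\mu[1,u]-x_u/2 .$$
Then $x_u=(1+\langle m,u\rangle+cu_1u_2)/4$ and $y=m+Bz$, where $Be_u=2(u_1,-u_2)^\top$. Under any protocol,
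$$\dot z_u=-z_u+\sum_v(z_v\rho_{vu}-z_u\rho_{uv}).$$
Markov evolutions contract the $\ell^1$ norm, so
$$|z(t)|_1\le e^{-t}|z(0)|_1.\tag{8}$$

*Smith's protocol* gives
$$\dot m=(4I+2cJ)g-Q(g)m,\qquad \dot c=-2|g|_1c+2(g_1m_2+g_2m_1),\tag{9}$$
where $Q(g)=\frac1{16}\sum_{u,v}|\langle g,v-u\rangle|(v-u)(v-u)^\top$ is positive semidefinite.

To obtain the first equation, substitute $[p]_+=(p+|p|)/2$ in $\dot m=\sum_{u,v}x_u[\langle g,v-u\rangle]_+(v-u)$. For the linear part, use $\sum_v(v-u)(v-u)^\top=4I+4uu^\top$ and $\sum_ux_uuu^\top=I+cJ$. In the other part, symmetrize in $u,v$; the terms containing $c$ cancel under $(u,v)\mapsto(-u,-v)$. For the second equation, only switches of a single coordinate change $u_1u_2$, and coordinate $s$ alone is switched at rate $|g_s|-u_sg_s$.

*Proportional imitation* gives $\dot x_u=x_u\langle g,u-m\rangle$, so
$$\dot m=(I+cJ-mm^\top)g.\tag{10}$$

Let $D(c)=4I+2cJ$ in the first case and $D(c)=I+cJ$ in the second. Near the segment $\{m=0,z=0\}$, the linear part of the dynamics of $(m,z)$ is
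$$A(c)(m,z)=\big(D(c)G(m+Bz),\,-z\big).$$
For $|c|<1$, the matrix $D(c)G$ has positive determinant. Its trace is $8-16c$ in the first case and $2-8c$ in the second. Hence, in both cases, $A(3/4)$ is Hurwitz and $A(0)$ is unstable.

### C. Perturbations

An *$\varepsilon$-perturbation* is a game within distance $\varepsilon$ of the nominal one. It is played either under proportional imitation or under a pairwise comparison protocol $\rho_{uv}=h(F_v-F_u)$ with $|h(p)-[p]_+|\le\varepsilon|p|$ for all attainable payoff gaps $p$. Constants in $O(\cdot)$ may depend on $K$ but not on the perturbation.

**Lemma 4.** *For small $\varepsilon$, every $\varepsilon$-perturbation has the following properties.*

*(i) There is a unique equilibrium outcome $\pi^\star$, and $y(\pi^\star)=O(\varepsilon)$. The set of MSNE is $\{w=0\}$ for an affine map $w=(\tilde m,\tilde z)=(m,z)+O(\varepsilon)$. A state change of a player with policy $u$ changes $w$ by $\pm(0,e_u)/N$.*

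*(ii) There is a map $\tilde g$, within $O(\varepsilon)$ of $\Gamma(y)$ in $C^1$, such that $F_v-F_u=\langle v-u,\tilde g\rangle+O(\varepsilon|\tilde g|)$. Lemma 3 applies to $f=\tilde g$ with $\mathcal C=X$.*

*(iii) For $|c|\le9/10$, we have $\tilde g=O(|w|)$ and $\dot w=A(c)w+O(|w|^2+\varepsilon|w|)$.*

*(iv) The MSNE $\mu^\star$ with $c=3/4$ is fully supported and stable.*

*Proof.* See Appendix C. ∎

The middle of the segment repels the finite population in logarithmic time, as an unstable rest point does for small-noise diffusions [13].

**Lemma 5.** *There is $c_1\in(0,1/25]$, independent of $K$, with the following property. For sufficiently small $\delta_0$ and $\varepsilon$ (depending on $K$) and large $N$, the exit time from*
$$\mathcal R=\{|c|\le c_1,\ |w|\le\delta_0\}$$
*has mean at most $C\log N$ in every $\varepsilon$-perturbation.*

*Proof.* See Appendix D. ∎

## VII. Conclusion

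At a stable MSNE, the finite-horizon guarantee of [1] extends to the horizons in Table I and, in the worst case, no further. Stability of an MSNE for the ODE therefore does not ensure that a large population keeps its outcome for an exponentially long time. It does ensure this under excess payoff protocols. Under pairwise comparison and proportional imitation, the other MSNE with the same outcome also matter.

We have not determined the horizon for imitative via comparison protocols other than proportional imitation. Moreover, the nominal game of Section VI does not have a congestion game payoff structure, and longer horizons for the outcome may hold in that class.

## Appendix

### A. Proof of Theorem 1

By Lemma 1 and continuous dependence on initial conditions, there are $t_N\to\infty$ such that the error on $[0,t_N]$ tends to zero in probability. Then $\hat\mu(t_N)\to\mu^\star$ in probability. By the Markov property, it suffices to treat $\mu_0=\mu^\star$ and deterministic $\hat\mu(0)\to\mu^\star$.

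For (i) and (ii), let $\mathcal B$ be an arbitrarily small open ball around $\mu^\star$, and take $\sigma$ as in Lemma 2 with $T=T_N$. It suffices to show that $\hat\mu(\sigma)\to\mu^\star$ in probability, since an exit by time $T_N$ then has vanishing probability.

(i) By $|V|\le Cd$ and (4),
$$\mathbb E|\hat\mu(\sigma)-\hat\mu(0)|\le C\Big(d_0+\frac{1+T_N}{\sqrt N}\Big)+C\sqrt{T_N/N}\to0 .$$

(ii) We use the classical logarithmic first integrals of replicator equations; cf. [12]. Let $\mathcal U^\star$ be the set of optimal policies at $\mu^\star$. For $\kappa$ supported on $\mathcal U^\star$ with $\sum\kappa_uo_u=0$, put
$$H_\kappa=\sum_{u\in\mathcal U^\star}\kappa_u\log x_u,\qquad f_\kappa=(H_\kappa-H_\kappa(\mu^\star))^2 .$$
These functions are smooth on a closed ball slightly larger than $\mathcal B$. Since $\dot x_u=x_u(F_u-\langle x,F\rangle)$, (2) gives $\nabla H_\kappa\cdot V=0$.

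State changes do not alter $f_\kappa$. The flows $x_ux_v[F_v-F_u]_+$ are Lipschitz and vanish on $\mathcal E$, so revisions occur at total rate at most $CNd$. Taylor's formula thus gives $|\mathcal Lf_\kappa|\le Cd/N$ on $\mathcal B$. By Dynkin's formula and (4),
$$\mathbb Ef_\kappa(\hat\mu(\sigma))\le o(1)+C(1+T_N)N^{-3/2}\to0 .$$
Also $d(\hat\mu(\sigma))\to0$ in probability, by (5).

By compactness, it remains to check that $\mu^\star$ is the only common zero of $d$ and the $f_\kappa$, with $\kappa$ ranging over a basis. At such a zero, $\kappa=x-x^\star$ is admissible. Hence $\sum_{u\in\mathcal U^\star}(x_u-x_u^\star)(\log x_u-\log x_u^\star)=0$, which forces $x=x^\star$.

(iii) The formula for $V$ defines a locally Lipschitz field on $X+\mathcal Z$. Let $\nu\in\mathcal Z$. Adding $\nu$ leaves $\hat F$ unchanged by (2). Moreover, $\nu$ has zero state marginal and is stationary for the state dynamics. Therefore
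$$V(\mu+\nu)=V(\mu)-\Big(\sum_v\tau_v(\hat F(\mu))\Big)\nu .$$
By uniqueness of solutions, $\Phi_t(\mu+\nu)-\Phi_t(\mu)$ is a scalar multiple of $\nu$ for all $t$.

Let $\mu\in X$ have small $d(\mu)$. Hoffman's bound, applied to the nonempty polyhedron $(\mu+\mathcal Z)\cap X$, gives a point $\mu'$ in it with
$$|\mu'-\mu^\star|\le C\operatorname{dist}(\mu-\mu^\star,\mathcal Z)\le Cd(\mu).$$
Apply Hoffman's bound again, now to (1), and then (3) to $\mu'$:
$$d(\Phi_t\mu)\le C\operatorname{dist}(\Phi_t\mu-\mu^\star,\mathcal Z)=C\operatorname{dist}(\Phi_t\mu'-\mu^\star,\mathcal Z)\le Ce^{-\lambda t}d(\mu).$$
So (3) holds, with a larger constant, on $\mathcal B=\{d<\delta\}$ for small $\delta$. By (5), the chain remains in $\mathcal B$ until time $e^{o(N)}$ with high probability. Since $|\pi(\mu)-\pi^\star|\le Cd(\mu)$ and $\delta$ is arbitrary, the claim follows. ∎

### B. Proof of Lemma 3

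We first find $t_0\in(0,1]$ such that, for large $N$ and every initial state $\mu\in\mathcal C$,
$$\mathbb E|f(\hat\mu(t))|\ge k/\sqrt N\qquad\forall t\in[t_0/2,t_0].\tag{11}$$
By compactness, there is $k_0>0$ such that each $\mu\in\mathcal C$ satisfies
$$|f(\mu)|\ge k_0\qquad\text{or}\qquad\sum_j\beta_j(\mu)|Df(\mu)\ell_j|^2\ge k_0.$$
Since $\mathbb E|\hat\mu(t)-\mu|\le Ct$, the first case gives (11) for small $t_0$.

In the second case, put $Y=Df(\Phi_t\mu)M(t)$, which has mean zero. For small $t_0$,
$$\mathbb E|Y|^2=\frac1N\,\mathbb E\int_0^t\sum_j\beta_j(\hat\mu(t'))\,|Df(\Phi_t\mu)\ell_j|^2dt'\ge\frac{k_0t}{2N}.$$
The number of jumps is dominated by a Poisson variable of mean $CNt$. The Burkholder–Davis–Gundy inequality therefore gives $\mathbb E|Y|^4\le Ct^2/N^2$ once $Nt\ge1$. By Hölder's inequality,
$$\mathbb E|Y|\ge(\mathbb E|Y|^2)^{3/2}(\mathbb E|Y|^4)^{-1/2}\ge k\sqrt{t/N}.$$
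For any constant vector $b$, Jensen's inequality gives $|b|\le\mathbb E|b+Y|$. Hence $\mathbb E|b+Y|\ge\frac12\mathbb E|Y|$.

Take $\xi$ from Lemma 1 with $T=1$. Then $|\hat\mu(t)-\Phi_t\mu-M(t)|\le Ct\xi$. If $\omega$ is a bounded modulus of continuity of $Df$, it follows that
$$|f(\hat\mu(t))-f(\Phi_t\mu)-Y|\le Ct\xi+\xi\,\omega(\xi).$$
By Lemma 1 and the Cauchy–Schwarz inequality, $\mathbb E[\xi\,\omega(\xi)]=o(N^{-1/2})$ uniformly in $\mu$. Thus
$$\mathbb E|f(\hat\mu(t))|\ge(k\sqrt t-Ct-o(1))/\sqrt N,$$
with $k,C$ independent of $t_0$. Fixing a small $t_0$ proves (11).

Now apply (11) at each time $it_0<\sigma$. There are at least $\sigma/t_0$ such times, and the corresponding intervals extend beyond $\sigma$ by at most $t_0$. Therefore
$$\mathbb E\int_0^\sigma|f(\hat\mu)|\,dt\ge\frac{k\,\mathbb E\sigma}{2\sqrt N}-t_0\max_X|f|.\qquad∎$$

### C. Proof of Lemma 4

(i)–(ii) The vectors $o_u$ lie in the plane given by
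$$\sum_{s,a}\pi[s,a]=1,\qquad\sum_a\pi[1,a]=\sum_{s,a}\phi(1|s,a)\pi[s,a].$$
In the nominal game, $y$ maps this plane bijectively to $\mathbb R^2$, with inverse $\iota(p)[s,a]=(1+ap_s)/4$. For small $\varepsilon$ it is still a bijection, and its affine inverse $\iota$ changes by $O(\varepsilon)$.

Put $p_u=y(o_u)=u+O(\varepsilon)$ and $\tilde g=(D\iota)^\top r(\cdot,\cdot,\pi)$. Then $\tilde g=\Gamma(y)+O(\varepsilon)$ in $C^1$, and
$$F_v-F_u=\langle p_v-p_u,\tilde g\rangle=\langle v-u,\tilde g\rangle+O(\varepsilon|\tilde g|).$$

A distribution $\mu[s,u]=x_u\eta_u(s)$ has outcome $\iota(p)$ with $p=\sum x_up_u$. It is an MSNE exactly when $\langle\tilde g(\iota(p)),p'-p\rangle\le0$ for all $p'\in\operatorname{conv}\{p_u\}$. On the boundary of this quadrilateral, $|p|\ge1-O(\varepsilon)$ and $\langle\Gamma(p),p\rangle<-1$, so the condition fails for $p'=0$. In the interior, it means $\tilde g(\iota(p))=0$. The only zero of $\Gamma$ is nondegenerate, so this equation has exactly one solution $p^\star$, and $p^\star=O(\varepsilon)$. Statement (i) follows with
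$$\tilde m=\sum_ux_up_u-p^\star,\qquad\tilde z_u=\mu[1,u]-\eta_u(1)x_u .$$

At any zero of $\tilde g$ in $X$ we have $y=O(\varepsilon)$. There, every state change satisfies $D\tilde g\,\ell=\pm GBe_u+O(\varepsilon)\ne0$. Some state change always has positive rate, so Lemma 3 applies.

(iii) The pair $(w,c)$ is an affine coordinate system, and $(0,c)\in X$ for $|c|\le9/10$. Integrating $D\tilde g$ from $(0,c)$ to $(w,c)$ gives
$$\tilde g=G(\tilde m+B\tilde z)+O(|w|^2+\varepsilon|w|).$$
In particular, all revision rates are $O(|w|)$. By (ii) and the computation leading to (9) or (10),
$$\dot{\tilde m}=\sum_{u,v}x_u\rho_{uv}(p_v-p_u)=D(c)\tilde g+O\big((|w|+\varepsilon)|\tilde g|\big).$$
State changes contribute $-(1+O(\varepsilon))\tilde z_u$ to $\dot{\tilde z}_u$. Revisions contribute
$$\sum_v(\mu[1,v]-\eta_u(1)x_v)\rho_{vu}-\tilde z_u\sum_v\rho_{uv}=O\big((|w|+\varepsilon)|w|\big).$$

(iv) Full support holds in the nominal game and hence for small $\varepsilon$. By (iii), a quadratic Lyapunov function of $A(3/4)$ decays exponentially while $|w|$ and $|c-3/4|$ are small. Since $|\dot c|\le C|w|$, trajectories that start close enough to $\mu^\star$ never leave that region. There $d$ and $|w|$ are comparable, which proves (3). ∎

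### D. Proof of Lemma 5

Write $D(0)=\gamma I$ with $\gamma\in\{1,4\}$. Define
$$\Lambda=(I+\gamma G)^{-1}\gamma GB,\qquad q=\tilde m+\Lambda\tilde z .$$
The columns of $\Lambda$ are nonzero. Along $\dot w=A(0)w$ we have $\dot q=\gamma Gq$ and $\dot{\tilde z}=-\tilde z$. Consider the quadratic form
$$W(w)=|q|_P^2-b|\tilde z|^2,\qquad b=\tfrac12\min_u|\Lambda e_u|_P^2 .$$
By (7), its derivative along $A(0)$ is $2\gamma|q|_P^2+2b|\tilde z|^2$, which is positive definite. Choose $c_1\le1/25$ so that the derivative along $A(c)$ is positive definite for $|c|\le c_1$, for both protocols. This choice does not involve $K$. By Lemma 4(iii), $\nabla W\cdot V\ge k|w|^2$ on $\mathcal R$ for small $\delta_0$ and $\varepsilon$.

Since $W$ is quadratic,
$$\mathcal LW=\nabla W\cdot V+\frac1N\sum_j\beta_j\,W(Dw\,\ell_j).$$
For state changes, $W(Dw\,\ell_j)\ge b$ and the $\beta_j$ sum to at least $1/4$. For revisions, the $\beta_j$ sum to $O(\delta_0)$. Hence $\mathcal LW\ge k(|w|^2+1/N)$ on $\mathcal R$.

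Let $\psi(p)=\operatorname{arsinh}(Np/\alpha)$ with $\alpha\ge1$. Then $\psi'(p)=(p^2+\alpha^2/N^2)^{-1/2}$ and $|\psi''|\le(N/\alpha)\psi'$. A jump changes $W$ by at most $C(|w|+1/N)/N$. Across a jump, $\psi'$ therefore changes by a factor bounded independently of $\alpha$ and $N$. Taylor's formula gives
$$\mathcal L\psi(W)\ge\psi'(W)\Big[k\Big(|w|^2+\frac1N\Big)-\frac C\alpha\Big(|w|+\frac1N\Big)^2\Big].$$
Fix $\alpha$ large. Since $|W|\le C|w|^2$, the right side is at least a positive constant on $\mathcal R$. As $|\psi(W)|\le C\log N$ on $X$, Dynkin's formula proves the claim. ∎

### E. Proof of Theorem 2

Let $h_0$ be the right derivative of $h$ at zero. Under $h$, the game $(\phi,\theta R,\theta r/h_0)$ is a linear time change of the game $(\phi,R,r)$ under $h_\theta(p)=h(\theta p/h_0)/\theta$. On any given bounded set, $|h_\theta(p)-[p]_+|\le\varepsilon|p|$ for small $\theta$. So it suffices to treat all $\varepsilon$-perturbations, for one $K$ and one $\varepsilon>0$. Statement (i) then follows from Lemma 4.

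Set $r_0=c_1/4$ and $K=50/r_0^2$. We choose $\delta_0$, then $\zeta$, then $\varepsilon$ sufficiently small. Put $\delta_1=\delta_0/4$ and
$$\mathcal T=\{|m|\le r_0,\ |z|_1\le\zeta\},\qquad\mathcal H=\mathcal T\cap\{|c|\le c_1,\ |m|_P\ge\delta_1\}.$$

*First, both sets trap the nominal Smith flow.* At $z=0$, (7) and (9) give
$$\tfrac12\tfrac{d}{dt}|m|^2\le(66-2K|m|^2)|m|^2<0\quad\text{if }|m|\ge r_0,$$
$$\tfrac12\tfrac{d}{dt}|m|_P^2\ge(4-22c_1)|m|_P^2-C|m|^3>0\quad\text{if }|m|_P=\delta_1,\ |c|\le c_1,$$
where the second line uses that $\delta_0$ is small. By compactness, both derivatives keep their strict signs for $|z|_1\le\zeta$ if $\zeta$ is small. We also require $\zeta\le\delta_1/20$, so that $|y|\ge\delta_1/4$, and hence $g\neq0$, on $\mathcal H$. By (9), $|c|$ is then strictly decreasing on the faces $|c|=c_1$ of $\mathcal H$.

Together with (8), this shows that at every positive time the nominal flow maps $\mathcal T$ and $\mathcal H$ into their interiors relative to $X$. It also shows that there is $T$ such that the flow maps all of $X$ into the interior of $\mathcal T$ at all times $t\ge T$.

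*Second, they trap the perturbed chain.* Fix a small $\alpha>0$. The perturbed and nominal flows differ by $O(\varepsilon)$ on $[0,2T]$. For small $\varepsilon$, Lemma 1 and a union bound give the following with probability at least $1-Ce^{-kN}$: on every interval $[iT,(i+2)T]$ with $iT\le N^2$, the chain stays within $\alpha$ of the nominal trajectory from $\hat\mu(iT)$. By compactness, $\alpha$ can be chosen so that, on this event:

- (a) from any initial state, $\hat\mu(t)\in\mathcal T$ for $T\le t\le N^2$;
- (b) from any initial state in $\mathcal H$, the chain is in $\mathcal H$ at each of the times $iT$, and $|y|\ge\delta_1/8$ for all $t\le N^2$.

*Third, the chain reaches $\mathcal H$ in time $O(\sqrt N)$.* Since $c$ is affine, $\mathcal Lc$ equals its mean field derivative. By Lemma 4(ii) and the computation leading to (9),
$$\operatorname{sgn}(c)\,\mathcal Lc\le-2|\tilde g|_1(|c|-|m|)+O(\varepsilon|\tilde g|)\le-r_0|\tilde g|\quad\text{if }|c|\ge2r_0,\ |m|\le r_0 .\tag{12}$$
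Let $\sigma_1$ be the first time $t\ge T$ at which $|c|\le2r_0$ or $|m|>r_0$. Jumps of $c$ are at most $2/N$, so $c$ keeps its sign between $T$ and $\sigma_1$. Dynkin's formula and (12) give $\mathbb E\int_T^{\sigma_1}|\tilde g|\,dt\le2/r_0$. Lemma 3, applied from time $T$ to truncations of $\sigma_1$, yields
$$\mathbb E\sigma_1\le C\sqrt N .$$

Let $\sigma_2$ be the first time $t\ge\sigma_1$ outside $\mathcal R$. By Lemma 5, $\mathbb E(\sigma_2-\sigma_1)\le C\log N$. Hence, with high probability, the martingale part of $c$ oscillates by less than $r_0/2$ on $[\sigma_1,\sigma_2]$. By (a), with high probability the chain is also in $\mathcal T$ throughout $[T,\sigma_2]$.

On these events, $|c|\le2r_0$ at $\sigma_1$. By (12), $|c|$ has nonpositive drift above $2r_0$, so $|c|\le3r_0<c_1$ at $\sigma_2$. Thus $|w|>\delta_0$ at $\sigma_2$, and
$$|m|_P\ge|m|\ge\delta_0-\zeta-O(\varepsilon)\ge\delta_1.$$
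This means $\hat\mu(\sigma_2)\in\mathcal H$. By Markov's inequality, from every state the chain hits $\mathcal H$ within time $C\sqrt N$ with probability at least $1/2$. By iteration, the hitting time exceeds $t$ with probability at most $2e^{-t/(C\sqrt N)}$.

*Finally,* since $y(\pi^\star)=O(\varepsilon)$, the inequality $|y|\ge\delta_1/8$ implies $|\pi-\pi^\star|\ge\delta:=\delta_1/50$. Combining the hitting estimate with (b) proves (6) for $t\le N^2$. For larger $t$, apply this bound from time $t-N^2$ and absorb $2e^{-N^{3/2}/C}$ into $Ce^{-kN}$. ∎

### F. Proof of Theorem 3

Take $K$ as in Appendix E, an $\varepsilon$-perturbation, and $\mu^\star$ as in Lemma 4(iv). The equation $\sum\kappa_uo_u=0$ is equivalent to $\sum\kappa_u=0$ and $\sum\kappa_up_u=0$. This system has rank three and a solution $\kappa_u=u_1u_2+O(\varepsilon)$. As in Appendix A, $H=\sum\kappa_u\log x_u$ is conserved by the ODE and is unaffected by state changes.

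Choose $\delta_0$ and $\varepsilon$ so small that, on $\{|w|\le2\delta_0,\ |c|\le9/10\}$,
$$\min_ux_u\ge\frac1{50},\qquad\Big|H-2\log\frac{1+c}{1-c}\Big|<c_1 .\tag{13}$$
Let $\mathcal D=\{|w|\le\delta_0,\ 0\le c\le7/8\}$ and $\Psi=e^{-\theta H}$. The first-order term of $\mathcal L\Psi$ vanishes, so on $\mathcal D$
$$\mathcal L\Psi=\frac{\Psi}{2N}\sum_{u,v}x_u\rho_{uv}\Big[\theta^2\Big(\frac{\kappa_v}{x_v}-\frac{\kappa_u}{x_u}\Big)^2+\theta\Big(\frac{\kappa_v}{x_v^2}+\frac{\kappa_u}{x_u^2}\Big)+O_\theta(1/N)\Big].$$
If $u$ and $v$ differ in exactly one coordinate, then $\kappa_u$ and $\kappa_v$ have opposite signs, and the square is at least one. By Lemma 4(ii) and (13), these pairs carry total flow at least $k|\tilde g|$. All pairs together carry at most $C|\tilde g|$. Fixing $\theta$ large, we obtain for large $N$
$$\mathcal L\Psi\ge k|\tilde g|/N\quad\text{on }\mathcal D.\tag{14}$$

Let $\sigma_1$ be the exit time from $\mathcal D$. Dynkin's formula gives $\mathbb E\int_0^{\sigma_1}|\tilde g|\,dt\le CN$. By Lemma 3,
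$$\mathbb E\sigma_1\le CN^{3/2}.$$
By (13), $H<4$ initially. At $\sigma_1$ we always have $H>-1$, and $H>5$ if $c>7/8$. The stopped process $\Psi$ is a bounded submartingale by (14), so
$$e^{-4\theta}\le e^{-5\theta}+e^{\theta}\,\mathbb P\big(c(\sigma_1)\le7/8\big).$$
Hence, with probability at least $p_0:=e^{-5\theta}-e^{-6\theta}$, either $|w|>\delta_0$ or $-2/N\le c<0$ at $\sigma_1$.

In the second case $|H|\le2c_1$, and we wait until the chain is outside $\mathcal R$. By Lemma 5, this takes mean time at most $C\log N$. During this wait $\mathcal L(H-H(\sigma_1))^2\le C/N$, so $H$ changes by $o(1)$ in probability. An exit with $|c|>c_1$ would require $|H|>3c_1$ by (13). Thus, with high probability, the exit has $|w|>\delta_0$.

By Markov's inequality, for a large constant $C$ and all large $N$, the event $|w|>\delta_0$ occurs before time $CN^{3/2}$ with probability at least $p_0/2$.

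It remains to pass from $w$ to the outcome. Let $\xi_i$ be the error of Lemma 1 on $[i,i+1]$. Comparison with the nominal flow and (8) give, along the chain,
$$|z(i+t)|_1\le e^{-t}|z(i)|_1+O(\varepsilon)+C\xi_i,\qquad 0\le t\le1.$$
So, for small $\varepsilon$, we have $|z|_1\le\delta_0/20$ up to time $N^2$ with high probability. Then $|w|>\delta_0$ implies $|y|\ge\delta_0/2$. Since $y(\pi^\star)=O(\varepsilon)$, the outcome is at distance at least $\delta_0/10$ from $\pi^\star$.

Smith's protocol needs no rescaling in Appendix E, so taking the smaller $\varepsilon$ gives a common open set. ∎

### G. Proof of Proposition 1

Use the nominal game with $\Gamma(y)=-y$. Let $\mu^\star$ be the MSNE with $m=0$, $z=0$, $c=1$. By Hoffman's bound, $d$ is comparable to $|(m,z)|$. The BNN rates are $\tau_v=[\langle g,v-m\rangle]_+$. Uniformly in $c$,
$$\dot m=\sum_v\tau_v(v-m)=-2(m+Bz)+O(d^2),\qquad\dot z=-z+O(d^2),$$
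so $\mu^\star$ is stable. On the $\delta$-ball around $\mu^\star$,
$$\mathcal Lc=\sum_v\tau_v(v_1v_2-c)\le-2|g_1-g_2|+C\delta\,d .$$
State changes of players with policy $(1,1)$ alter the linear function $g_1-g_2$. So Lemma 3 applies to it on a fixed closed ball around $\mu^\star$.

Let $\sigma$ be the exit time from the $\delta$-ball, truncated at $T$. Lemma 3, Dynkin's formula, and (4) give
$$\mathbb E\sigma\le C\sqrt N\Big(1+\delta\,\mathbb E\int_0^\sigma d(\hat\mu)\,dt\Big)\le C\sqrt N+C\delta\,\mathbb E\sigma ,$$
with $C$ independent of $\delta$ and $T$. Choosing $\delta$ small and letting $T\to\infty$ proves the first claim.

For the second claim, the players' states are independent chains that flip at rate $1/2$. From any configuration, all players are in state 1 one time unit later with probability at least $4^{-N}$. With high probability this occurs by time $5^N$, whereas $\pi^\star$ gives state 1 mass $1/2$. ∎
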